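# The single functional index model with an analytic link: near-minimax density estimation without the index, and hardness of choosing a direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional density of a bounded response given a Hilbertian variable, under a single-index structure with unknown index and link. The curves may have any distribution on a compact set of smoothness $s$ in a known basis. If the link is analytic, or Gevrey of order less than $1+s$, a polynomial-time linear smoother that never estimates the index attains the minimax squared error $n^{-(2s+1)/(2s+2)}$ up to a factor $n^{o(1)}$.

Estimators that first select one direction behave very differently. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time selector guarantees a polynomial rate, even if the true link is a known quadratic and the best measurable link is supplied afterwards. Under the randomized exponential time hypothesis, the optimal power of $\log n$ for polynomial-time selectors with values in the parameter set is exactly $(\log n)^{-(4s+2)}$. Finally, the maximizer of a regularized kernel pseudo-likelihood has a polynomial rate. Under the same hypotheses it therefore cannot be computed in polynomial time, even approximately.

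**Key words:** Functional single index, conditional density, pseudo-likelihood, semi-metric choice, minimax rate, computational complexity.

## 1 Introduction

The single functional index model of Ferraty et al. (2003) replaces a curve $X$ by one projection $\langle\theta,X\rangle$. It is normally used in two steps: a direction is selected, and the response is smoothed along it. Attaoui et al. (2011) analysed the second step for the conditional density, uniformly in the direction. For the first step they proposed the pseudo-likelihood of Delecroix et al. (2003), which they also put forward as a way of computing adaptive semi-metrics. They left its optimality open.

Known guarantees for the first step are mainly of two kinds. Some concern the global optimum of a criterion, as in the cross-validation of Aït-Saïdi et al. (2008) and the polynomial rate of Chen et al. (2011). Others concern explicit estimators under structural conditions. Balasubramanian et al. (2022) need Gaussian curves and a link with nonzero mean derivative, and Chen et al. (2023) need linearity and coverage conditions.

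We ask whether a two-step method that can actually be computed is optimal without such conditions. Under standard complexity hypotheses it is not. For analytic links and curves in a compact set of smoothness $s$, we obtain the following worst-case squared errors.

| Estimators | Best rate, up to $o(1)$ in the exponent |
|---|---|
| All | $n^{-(2s+1)/(2s+2)}$ |
| Polynomial-time linear smoothers, using no index | $n^{-(2s+1)/(2s+2)}$ |
| Polynomial time, through one direction of the parameter set | $(\log n)^{-(4s+2)}$ |

The lower bound in the last line assumes the randomized exponential time hypothesis and holds for infinitely many $n$. The other bounds are unconditional.

Several ideas come from other fields. Pitt and Valiant (1988) showed that prescribing the form of an estimator can make learning hard. Shalev-Shwartz et al. (2011) learned sigmoidal ridge functions with a kernel, at rate $n^{-1/2}$, without finding the direction. Rizzi et al. (2026) study kernel ridge regression for single-index targets under power-law anisotropy. Our first theorem gives the minimax exponent for every design on the compact set, and the Gevrey order at which linear smoothers cease to attain it.

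On the negative side, fitting a given quadratic link is the phase retrieval problem, which is NP-hard (see Fickus et al., 2014). This does not settle our question, because a kernel smoother refits the link and can exploit a wrong direction. We must exclude all measurable links. The lower bounds of Song et al. (2021) and Damian et al. (2024) are of another type: they concern isotropic Gaussian covariates, and rest on lattice assumptions or on restricted classes of algorithms.

Section 2 describes the model and the estimator. Section 3 states the main results and reduces them to lemmas. Section 4 treats the pseudo-likelihood, prediction and semi-metric choice. The remaining proofs are in the Appendix.

## 2 Model

Let $\mathcal F$ be a Hilbert space with a known orthonormal basis $(e_j)_{j\ge1}$. Write $x_j=\langle x,e_j\rangle$, and let $\Pi_k$ be the projection on $e_1,\dots,e_k$, with $\Pi_0=0$. Fix a rational $s>0$ and put
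$$S=\{x:\ \|x-\Pi_kx\|\le (k+1)^{-s}\text{ for all }k\ge0\},\qquad \Theta=\{\theta:\ \langle\theta,e_1\rangle=1,\ \|\theta\|\le2\}.$$
We observe independent copies $(X_i,Y_i)_{i\le n}$ of a pair $(X,Y)\in\mathcal F\times[0,1]$ with law $P$. Given $X$, the response has density $f(\cdot\,|\langle\theta,X\rangle)$. We call $f$ the link. The risk of an estimator $\tilde f$ is
$$R_n(\tilde f,P)=\mathbb E\int_0^1\big(\tilde f(y,X)-f(y|\langle\theta,X\rangle)\big)^2dy,$$
where $X$ is independent of the sample. The loss of a direction $t\in\mathcal F$ is
$$D_P(t)=\inf_{g\text{ measurable}}\mathbb E\int_0^1\big(g(y,\langle t,X\rangle)-f(y|\langle\theta,X\rangle)\big)^2dy. \tag{1}$$
Any estimator that depends on $x$ only through $\langle\hat t,x\rangle$ has risk at least $\mathbb ED_P(\hat t)$. This includes the kernel estimator of Attaoui et al. (2011), whatever its kernels and bandwidths.

We now define an estimator that uses no direction. Put
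$$L=\lceil\log n/\log\log n\rceil,\quad J=\lceil e^L\rceil,\quad N=\lceil n^{1/s}\rceil,\quad \lambda=n^{1/(2s+2)}.$$
Let $\kappa(x)$ be obtained from $\Pi_Lx$ by rounding each coordinate toward zero to a multiple of $L^{-s-1/2}$. Set
$$\xi(x)=L^{s+1/2}\big(\Pi_Nx-\kappa(x)\big),\qquad K(x,x')=\mathbf 1\{\kappa(x)=\kappa(x')\}\exp\langle\xi(x),\xi(x')\rangle .$$
Let $\mathbf K_i$ be the Gram matrix of $K$ at $X_1,\dots,X_{i-1},x$. For $l<i$, let $w_{il}(x)$ be the $l$-th entry of the last column of $(\mathbf K_i+\lambda I)^{-1}\mathbf K_i$. With $(\psi_j)_{j\ge0}$ the orthonormal Legendre polynomials on $[0,1]$, define
$$\hat f(y,x)=\sum_{l=1}^nW_l(x)\sum_{j<J}\psi_j(y)\psi_j(Y_l),\qquad W_l(x)=\frac1n\sum_{i=l+1}^nw_{il}(x). \tag{2}$$
The weights do not involve the responses. Evaluating (2) requires $n$ linear systems of size at most $n$.

## 3 Main results

Fix $B\ge2$ and $\gamma\ge1$. Let $\mathcal P$ be the set of laws satisfying the following assumptions.

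**(H1)** $X\in S$ almost surely.

**(H2)** The density of $Y$ given $X$ is $f(\cdot\,|\langle\theta,X\rangle)$ for some $\theta\in\Theta$.

**(H3)** $f$ is smooth on $[0,1]\times[-3,3]$, and $|\partial_y^pf|,\ |\partial_u^pf|\le B^{p+1}(p!)^\gamma$ for all $p\ge0$.

The letters $c,C$ denote positive constants that depend neither on $n$ nor on $P\in\mathcal P$.

**Comments on the assumptions.** Assumption (H1) is a smoothness condition on the curves. Nothing is asked of their small ball probabilities. The set $\Theta$ is not compact. Assumption (H3) defines the Gevrey class of order $\gamma$, and $\gamma=1$ gives analytic links. The link need not be monotone, and the signal may be arbitrarily weak.

### 3.1 Estimation without the index

**Theorem 3.1.**

*(i) If $\gamma<1+s$, the estimator (2) satisfies*
$$\sup_{P\in\mathcal P}R_n(\hat f,P)\le n^{-\frac{2s+1}{2s+2}+o(1)}.$$

*(ii) For every $\gamma\ge1$ and every estimator $\tilde f$, we have $\sup_{\mathcal P}R_n(\tilde f,P)\ge c\,n^{-\frac{2s+1}{2s+2}}$.*

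*(iii) Let $\gamma>1+s$, and let $\tilde f(y,x)=\sum_{l\le n}W_l(x)H_l(y)$, where the $W_l$ depend on the sample only through the curves. Then $\sup_{\mathcal P}R_n(\tilde f,P)\ge\exp\{-C(\log n)^{(1+s)/\gamma}\}$, which excludes every polynomial rate.*

Parts (ii) and (iii) are proved in the Appendix. Part (i) rests on two lemmas. Since $\mathcal P$ grows with $\gamma$, we may suppose $\gamma>1$ in all upper bounds. Write $F_j(u)=\int_0^1 f(y|u)\psi_j(y)dy$.

**Lemma 3.1.** *Under (H3) with $\gamma>1$, we have $F_j(u)=\sum_{k\in\mathbb Z}c_{jk}e^{iku}$ on $[-2,2]$, where $c_{j,-k}=\overline{c_{jk}}$ and*
$$|c_{jk}|\le C\exp\{-c(j^{1/\gamma}+|k|^{1/\gamma})\}. \tag{3}$$

**Lemma 3.2.** *Let $1<\gamma<1+s$ and $p>1/(2s)$. For large $n$ there is a map $\Phi:S\to\ell^2$ with $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ and the following properties.*

*(a) For every $P\in\mathcal P$ and every $j$, some $\beta_j$ satisfies $\|\beta_j\|^2\le e^{CL}$ and $\sup_{x\in S}|\langle\beta_j,\Phi(x)\rangle-F_j(\langle\theta,x\rangle)|\le C/n$.*

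*(b) The Gram matrix $\mathbf K$ of any $n$ points of $S$ satisfies $\log\det(I+\mathbf K/\lambda)\le e^{CL}\lambda^{2sp}$.*

**Proof of Theorem 3.1(i).** Fix $j<J$. Put $Z_l=\psi_j(Y_l)$, so that $Z_l^2\le2j+1$, and $m_i(x)=\sum_{l<i}w_{il}(x)Z_l$. This is the forecaster of Vovk (2001) and Azoury and Warmuth (2001), in the kernel form of Gammerman et al. (2004). Their deterministic inequality states that, for every $\beta$,
$$\sum_{i\le n}(Z_i-m_i(X_i))^2\le\sum_{i\le n}(Z_i-\langle\beta,\Phi(X_i)\rangle)^2+\lambda\|\beta\|^2+\max_iZ_i^2\ \log\det(I+\mathbf K/\lambda).$$
Choose $\beta=\beta_j$ and take expectations. The function $m_i$ is independent of $(X_i,Y_i)$, so the conditional variance of $Z_i$ cancels from both sides. Jensen's inequality and Lemma 3.2 give
$$\mathbb E\Big(\frac1n\sum_im_i(X)-F_j(\langle\theta,X\rangle)\Big)^2\le (2j+1)\,e^{CL}\lambda^{2sp}/n .$$
Sum over $j<J$. By (3), the indices $j\ge J$ contribute at most $C\exp(-cJ^{1/\gamma})$. Hence $R_n(\hat f,P)\le e^{CL}\lambda^{2sp}/n$. The result follows because $L=o(\log n)$ and $2sp$ may be taken arbitrarily close to $1$. ∎

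### 3.2 Estimation through a direction

A *polynomial-time selector* is a randomized algorithm that reads binary digits of the responses and of the coordinates of the curves. It stops after $n^{O(1)}$ steps and returns a finitely supported rational vector $\hat t_n$. As usual, real numbers are computed and sampled with polynomially many digits. The resulting errors are exponentially small and are not displayed.

We use two standard hypotheses. The second implies the first.

**(C1)** $\mathrm{NP}\not\subset\mathrm{BPP}$.

**(C2)** No randomized algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$. This is the randomized exponential time hypothesis (see Impagliazzo et al., 2001).

Let $\mathcal P_0\subset\mathcal P$ be the set of laws whose link is
$$f_0(y|u)=1+(2y-1)u^2/18 .$$

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\hat t_n$ be a polynomial-time selector, and suppose that one of these conditions holds:*

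*(a) (C1), and $r_n=n^{-a}$ with $a>0$;*

*(b) (C2), and $r_n=(\log n)^{-a}$ with $a>C_0(4s+2)$;*

*(c) (C2), $\hat t_n$ takes its values in $\Theta$, and $r_n=(\log n)^{-a}$ with $a>4s+2$.*

*Then there is a law $P\in\mathcal P_0$, not depending on $n$, such that*
$$\limsup_{n\to\infty}\ r_n^{-1}\,\mathbb ED_P(\hat t_n)=\infty .$$

The exponent in (c) is optimal.

**Theorem 3.3.** *For given $s$, $B$ and $\gamma\ge1$, there is a polynomial-time estimator of the form $\hat G(y,\langle\hat\theta,x\rangle)$, with $\hat\theta\in\Theta$, whose risk is at most $C(\log n)^{-(4s+2)}$ for all $P\in\mathcal P$.*

The proof of Theorem 3.2 uses the label cover problem. An instance is a graph with an alphabet $\Sigma_v$ of size at most $q$ at each vertex $v$. A *flag* is a pair $\varphi=(E,v)$, where $v$ is an endpoint of the edge $E$. Each flag carries a map $\pi_\varphi$ from $\Sigma_v$ to a finite set attached to $E$. We write $d$ for the number of flags.

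A labelling $(\sigma_v)$ satisfies $E=\{v,v'\}$ if $\pi_{E,v}(\sigma_v)=\pi_{E,v'}(\sigma_{v'})$. The *value* is the largest proportion of edges satisfied by a labelling. The instance is *smooth* if, for each $v$ and all distinct $\sigma,\sigma'\in\Sigma_v$, at most one tenth of the flags at $v$ have $\pi_\varphi(\sigma)=\pi_\varphi(\sigma')$.

We quote two polynomial-time reductions from 3-SAT with $m$ clauses. In both, $q$ is an absolute constant, satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $1/10$.

**(R1)** The instances are smooth and $d=O(m^{C_0})$ (Khot, 2002; in this form, Guruswami et al., 2016).

**(R2)** The instances have $d\le m^{1+o(1)}$ (Moshkovitz and Raz, 2010).

The next lemma handles the arbitrary link in (1). Let $V$ be uniform on $[-1,1]$, and let $\zeta$ be an independent vector of uniform signs. For a vector $w$ of dimension at most $q$, put
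$$\Psi(w)=\inf_{g\text{ measurable}}\mathbb E\big(V^2-g(V\langle w,\zeta\rangle)\big)^2 .$$
Call a unit vector *simple* if it has one nonzero coordinate, or exactly two of equal modulus.

**Lemma 3.3.** *For all $q$ and $\eta>0$ there is $\varepsilon>0$ such that $\Psi(w)<\varepsilon$ implies that $w\ne0$ and that $w/\|w\|$ is within $\eta$ of a simple vector.*

**Lemma 3.4.** *Fix integers $q,k\ge1$ and a rational $\rho\in(0,1]$. There is $c_*>0$ with the following property. To every instance $I$ one can attach a law $Q_I$, which can be sampled in polynomial time from $I$, and a polynomial-time test on vectors $t$, such that:*

*(a) If the value is at most $1/10$, the test rejects every $t$.*

*(b) If the value is $1$, then $Q_I\in\mathcal P_0$. Its curves lie in the span of $e_1,e_{k+1},\dots,e_{k+qd}$. It has an index $e_1+\theta'$, where $\theta'$ lies in the span of $e_{k+1},\dots,e_{k+qd}$ and $\|\theta'\|\le\rho$.*

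*(c) If the value is $1$ and $D_{Q_I}(t)\le c_*d^{-(4s+2)}$, the test accepts $t$, provided that $I$ is smooth or $t\in\Theta$.*

**Proof of Theorem 3.2.** Use (R1) in cases (a) and (b), and (R2) in case (c). Let $Q_0$ be the law under which $X=0$ and $Y$ is uniform. We construct laws $Q_l$, weights $p_l$ and sample sizes $1=n_0<n_1<\cdots$ by induction.

At stage $l$, choose a positive dyadic $p_l\le2^{-l}/(10n_{l-1})$. Apply Lemma 3.4 with $\rho=2^{-l}$ and with $k$ beyond all coordinates used so far. For an instance $I$, put
$$P_I=\sum_{1\le i<l}p_iQ_i+p_lQ_I+\Big(1-\sum_{1\le i\le l}p_i\Big)Q_0 .$$
Choose $n(d)>n_{l-1}$ such that
$$l\,r_{n(d)}\le p_l\,c_*\,d^{-(4s+2)} .$$
In case (a), $n(d)$ can be a polynomial in $d$. In the other cases we can take $n(d)=2^{\lceil C_ld^b\rceil}$ for any rational $b\ge(4s+2)/a$. We choose $b<1/C_0$ in case (b) and $b<1$ in case (c).

Consider the following algorithm for 3-SAT. It forms $I$, draws $n(d)$ observations from $P_I$, runs the selector and applies the test. Its running time is polynomial in case (a) and $2^{o(m)}$ otherwise. It never accepts an unsatisfiable formula. By (C1) or (C2), it must therefore accept some satisfiable formula with probability less than $1/2$. For that formula put $Q_l=Q_I$ and $n_l=n(d)$. By Lemma 3.4(c), a sample of size $n_l$ from $P_I$ satisfies
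$$p_lD_{Q_l}(\hat t_{n_l})\ge l\,r_{n_l}\quad\text{with probability at least }1/2. \tag{4}$$

Now let $P=\sum_{l\ge1}p_lQ_l+(1-\sum_{l\ge1}p_l)Q_0$. The vectors $\theta'_l$ use disjoint sets of coordinates, so $P\in\mathcal P_0$, with index $e_1+\sum_l\theta'_l\in\Theta$. By (1), $D_P\ge p_lD_{Q_l}$.

The total variation distance between $P$ and the law used in (4) is at most $\sum_{i>l}p_i\le1/(10n_l)$. The event in (4) thus has probability at least $2/5$ under $P$. Hence $\mathbb ED_P(\hat t_{n_l})\ge\frac25\,l\,r_{n_l}$ for every $l$. ∎

Theorem 3.3 combines a random search with one linearization. The search is governed by the next lemma.

**Lemma 3.5.** *There is $C_1$, depending only on $s$, with the following property. Let $1\le M\le N'$, let $t$ have law $\mathcal N(0,I/M)$ on $\Pi_{N'}\mathcal F$, and let $\bar\theta\in\Pi_{N'}\Theta$. Under (H1), with probability at least $e^{-C_1M}$,*
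$$\mathbb E_X\langle t-\bar\theta,X\rangle^4\le C_1M^{-(4s+2)} .$$

**Proof of Theorem 3.3.** Let $n$ be large. Put $\delta=(\log n)^{-s-1/2}$, $N'=\lceil\delta^{-2/s}\rceil$ and $\bar\theta=\Pi_{N'}\theta$. Then $|\langle\theta-\bar\theta,X\rangle|\le2\delta^2$.

*Starting points.* Draw $n$ vectors as in Lemma 3.5, with $M=\lfloor\log n/(2C_1)\rfloor$. With probability $1-O(1/n)$, all have norm at most $N'$ and one of them, $t^\circ$, satisfies $\mathbb E_X\langle t^\circ-\bar\theta,X\rangle^4\le C\delta^4$. If some norm exceeds $N'$, return $\hat G=1$ and $\hat\theta=e_1$.

*Links.* Let $J'=\lceil(\log n)^{1/4}\rceil$. Let $\mathcal G$ consist of the real functions
$$G(y,u)=\sum_{j<J',\,|k|<J'}g_{jk}\psi_j(y)e^{iku}$$
whose coefficients obey (3) and have real and imaginary parts in $(\delta/J')^2\mathbb Z$. Then $|\mathcal G|\le n$. The norms in $L^2(dy)$ of $G$, $\partial_uG$ and $\partial_u^2G$ are at most $C$ for all real $u$. Truncating the expansion of Lemma 3.1 and rounding toward zero gives $G^\circ\in\mathcal G$ within $C\delta^2$ of $f$ in $L^2(dy)$, uniformly for $|u|\le2$.

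*Criterion.* For a starting point $t$, a link $G\in\mathcal G$ and $\tau\in\Pi_{N'}\Theta$, put
$$\Lambda(y,x)=G(y,\langle t,x\rangle)+\partial_uG(y,\langle t,x\rangle)\langle\tau-t,x\rangle,$$
$$\mathcal M_n(t,G,\tau)=\frac1n\sum_{i\le n}\Big[\int_0^1\Lambda(y,X_i)^2dy-2\Lambda(Y_i,X_i)+\langle\tau-t,X_i\rangle^4\Big].$$
Each summand is convex in $\tau$. It is also bounded and Lipschitz in $\tau$, with constants $(\log n)^{C}$. Run projected gradient descent for each of the at most $n^2$ pairs $(t,G)$. This finds, in polynomial time, a triple $(\hat t,\hat G,\hat\theta)$ whose criterion is within $\delta^4$ of the overall minimum.

*Risk.* Let $\|\cdot\|_*$ be the norm of $L^2(dy\otimes P_X)$. The expectation of $\mathcal M_n$ is $\mathcal M-\|f\|_*^2$, where
$$\mathcal M=\|\Lambda-f\|_*^2+\mathbb E_X\langle\tau-t,X\rangle^4 .$$
The set $\Pi_{N'}\Theta$ has a $1/n$-net of cardinality $\exp\{(\log n)^C\}$. By Hoeffding's inequality, $\mathcal M_n$ is uniformly within $n^{-1/3}$ of its expectation, with probability $1-O(1/n)$. Taylor's formula gives
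$$\|\Lambda-G(\cdot,\langle\tau,\cdot\rangle)\|_*^2\le C\,\mathbb E_X\langle\tau-t,X\rangle^4. \tag{5}$$
Hence $\mathcal M(t^\circ,G^\circ,\bar\theta)\le C\delta^4$, and so $\mathcal M(\hat t,\hat G,\hat\theta)\le C\delta^4$. A second use of (5) yields $\|\hat G(\cdot,\langle\hat\theta,\cdot\rangle)-f\|_*^2\le C\delta^4$. The loss is bounded on the exceptional events. ∎

## 4 Some applications and comments

### 4.1 The pseudo-maximum likelihood method

Let $h=n^{-1/40}$, $T(u)=(1-|u|)_+$ and $H(y,y')=T(\frac{y-y'}h)\big/\int_0^1T(\frac{v-y'}h)\,dv$. With $P_n$ the empirical measure, put
$$\hat f_t(y,u)=\frac{P_n\big[T(\frac{u-\langle t,X\rangle}h)H(y,Y)\big]+h^2}{P_n\big[T(\frac{u-\langle t,X\rangle}h)\big]+h^2},\qquad \hat{\mathcal L}(t)=\frac1n\sum_{i\le n}\log\hat f_t(Y_i,\langle t,X_i\rangle).$$
This is the criterion of Attaoui et al. (2011), with a boundary correction in $y$ and with the terms $h^2$ in place of trimming. For an estimator $\hat\theta\in\Theta$, let $\mathrm{gap}_n=\sup_\Theta\hat{\mathcal L}-\hat{\mathcal L}(\hat\theta)$.

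**Proposition 4.1.** *For every $P\in\mathcal P$,*
$$\mathbb ED_P(\hat\theta)\le C\big(n^{-1/40}\log n+\mathbb E\,\mathrm{gap}_n\big).$$

We have not optimized the exponent. The point is that an exact maximizer over the non-compact set $\Theta$ has a polynomial rate. Combining this with Theorem 3.2 gives the following result.

**Corollary 4.1.** *Let $\hat\theta$ be a polynomial-time selector with values in $\Theta$. Under (C2), for every $a>4s+2$ there is $P\in\mathcal P_0$ such that $\limsup_n(\log n)^a\,\mathbb E\,\mathrm{gap}_n=\infty$. Under (C1), the same holds with $(\log n)^a$ replaced by any positive power of $n$.*

Attaoui et al. (2011) define the index through the conditional mean only, and they ask whether it maximizes the population criterion. Without (H2) it need not, as the untrimmed criterion shows. Let $X$ have two independent coordinates, uniform on a small interval $[-c,c]$. Let the conditional density be $1+a\psi_1(y)x_1+\psi_2(y)x_2$, with $0<a\le1$. The mean has index $e_1$, where the criterion is $O(a^2)$. Along $e_1+e_2$ the conditional density is $1+(a\psi_1+\psi_2)(y)(x_1+x_2)/2$, and the criterion stays bounded away from zero as $a\to0$.

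### 4.2 Prediction and semi-metric choice

When $\gamma<1+s$, the predictor $\int y\hat f(y,x)dy$ estimates $\mathbb E[Y|X=x]$ at the rate of Theorem 3.1(i). For $P\in\mathcal P_0$ we have $\mathbb E[Y|X]=\frac12+\langle\theta,X\rangle^2/108$, and the best predictor based on $\langle t,X\rangle$ has excess squared error $D_P(t)/12$. The separation therefore holds for single-index regression as well. Under its hypotheses, Theorem 3.2 applies to every polynomial-time choice of a semi-metric $|\langle x-x',t\rangle|$, whatever criterion is used.

### 4.3 Scope of the results

Theorem 3.2 concerns one direction, and it says nothing about semi-metrics of higher rank. Its designs are carried by unions of segments, and its link is not monotone. It is thus compatible with the positive results recalled in the Introduction.

Assumption (H1) excludes Gaussian curves. We have not treated the boundary $\gamma=1+s$ in Theorem 3.1. For selectors allowed to leave $\Theta$, we only locate the optimal logarithmic exponent between $4s+2$ and $C_0(4s+2)$.

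## 5 Appendix

Summing over dyadic blocks shows that every $x\in S$ satisfies
$$\sum_{j\le k}j^{2s+1}x_j^2\le Ck,\qquad k\ge1. \tag{6}$$
We also use the inequality $\prod_{j\le k}(k/j)\le e^k$.

**Proof of Lemma 3.1.** Since $\gamma>1$, there is a cutoff $\chi$ of Gevrey order $\gamma$, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. Let $c_{jk}$ be the Fourier coefficients of $\chi F_j$ on $[-\pi,\pi]$. Integration by parts gives $|c_{jk}|\le C^{p+1}(p!)^\gamma|k|^{-p}$.

The function $\psi_j$ is orthogonal to polynomials of lower degree. Jackson's theorem in the variable $y$ therefore gives $|c_{jk}|\le C^{p+1}(p!)^\gamma j^{-p}$ for $p\le j/2$. Choose $p=\lfloor c|k|^{1/\gamma}\rfloor$ in the first bound and $p=\lfloor cj^{1/\gamma}\rfloor$ in the second. The geometric mean of the two bounds is (3). ∎

**Proof of Lemma 3.2.** Take the features
$$\Phi_{\kappa,\alpha}(x)=\mathbf 1\{\kappa(x)=\kappa\}\,\xi(x)^\alpha/\sqrt{\alpha!},$$
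indexed by the cells $\kappa\in\kappa(S)$ and the multi-indices $\alpha$. They reproduce $K$. For $x\in S$,
$$|\xi_j|\le1\ \ (j\le L),\qquad \sum_{j>k}\xi_j^2\le L^{2s+1}k^{-2s}\ \ (k\ge L). \tag{7}$$
In particular $K(x,x)\le e^{2L}$.

A cell is determined by the integers $m_j=L^{s+1/2}\kappa_j$, $j\le L$. By (6), they satisfy $\sum_j(j/L)^{2s+1}m_j^2\le CL$. The number of cells is therefore at most
$$e^{CL}\prod_{j\le L}\sum_{m\in\mathbb Z}e^{-(j/L)^{2s+1}m^2}\le e^{CL}\prod_{j\le L}3(L/j)^{s+1/2}\le e^{C'L}.$$

(a) On the cell $\kappa$ we have $e^{ik\langle\theta,\Pi_Nx\rangle}=e^{ik\langle\theta,\kappa\rangle}e^{i\langle b,\xi(x)\rangle}$, where $b=kL^{-s-1/2}\theta$. The second factor has coefficients $(ib)^\alpha/\sqrt{\alpha!}$ on the features. Their squared norm is $e^{\|b\|^2}$, which is at most $e^{4L}$ when $|k|\le L^{1+s}$.

Summing over the cells and using (3), the real function
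$$\sum_{|k|\le L^{1+s}}c_{jk}e^{ik\langle\theta,\Pi_Nx\rangle}$$
equals $\langle\beta_j,\Phi(x)\rangle$, with $\|\beta_j\|^2\le e^{CL}$. It differs from $F_j(\langle\theta,x\rangle)$ by at most $C\exp(-cL^{(1+s)/\gamma})+CN^{-s}$. This is $O(1/n)$ because $\gamma<1+s$.

(b) We count monomials with weights, as in sparse polynomial approximation (Cohen et al., 2010). Choose $a\in(1/p,2s)$ and put $\omega_j=2\max(1,j/L)^a$. By (7) and a dyadic summation, $\sum_j\omega_j\xi_j^2\le CL$. With $A=\lambda^{2s}$, it follows that
$$\sum_{\alpha:\,\omega^\alpha>A}\frac{\xi^{2\alpha}}{\alpha!}\le A^{-1}\exp\Big(\sum_j\omega_j\xi_j^2\Big)\le\frac{e^{CL}}A .$$
Since $ap>1$, we also have
$$\#\{\alpha:\omega^\alpha\le A\}\le A^p\prod_j(1-\omega_j^{-p})^{-1}\le A^pe^{CL}.$$
Split $\mathbf K=\mathbf K'+\mathbf K''$ according to whether $\omega^\alpha\le A$ or not. Both matrices are positive semidefinite. The first has rank at most $A^pe^{CL}$, and the second has trace at most $ne^{CL}/A$. Hence
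$$\log\det(I+\mathbf K/\lambda)\le\log\det(I+\mathbf K'/\lambda)+\frac{\operatorname{tr}\mathbf K''}\lambda\le A^pe^{CL}\log(1+ne^{2L})+\frac{ne^{CL}}{A\lambda}.$$
Since $n/(A\lambda)=\lambda\le A^p$, this proves (b). ∎

**Proof of Theorem 3.1(ii).** Let $d=\lceil n^{1/(2s+2)}\rceil$ and $\delta=(d+1)^{-s}d^{-1/2}$. Let $X$ be uniform on the points $(d+1)^{-s}e_{j+1}$, $1\le j\le d$. Take $f(y|u)=1+(2y-1)u/6$ and $\theta=e_1+d^{-1/2}\sum_j\epsilon_je_{j+1}$, with $\epsilon\in\{\pm1\}^d$.

Changing one sign changes the conditional density at one design point, by $\delta^2/27$ in squared $L^2(dy)$ norm. The Kullback–Leibler divergence between the two samples is at most $2n\delta^2/(27d)\le2/27$. Assouad's lemma gives a risk of at least $c\delta^2$. ∎

**Proof of Theorem 3.1(iii).** We use the dimension argument of Barron (1993). Let $d=\lceil\log_2(2n+2)\rceil$ and $X=(d+1)^{-s}d^{-1/2}\sum_{j\le d}b_je_{j+1}$, with $b$ uniform on $\{0,1\}^d$. Put $\omega=\pi d(d+1)^s$ and $a=\exp(-\gamma\omega^{1/\gamma})$. Since $a\omega^p\le(p!)^\gamma$, the link $1+a(2y-1)\cos\omega u$ satisfies (H3).

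For $A\subset\{1,\dots,d\}$, let $\theta_A=e_1+d^{-1/2}\sum_{j\in A}e_{j+1}$. The $2^d$ functions $\cos(\omega\langle\theta_A,X\rangle)=(-1)^{\sum_{j\in A}b_j}$ are orthonormal. Given the curves, the span of $1,W_1,\dots,W_n$ does not depend on $A$ and has dimension at most $2^{d-1}$. The squared distance of these functions to that span is thus at least $1/2$ on average. The average risk is at least $a^2/6$. ∎

**Proof of Lemma 3.3.** The function $\Psi$ is invariant under nonzero scaling, and $\Psi(0)=\operatorname{Var}V^2>0$. Suppose that $|\langle w,\zeta\rangle|$ takes two values $a>b>0$, and put $r=b/a$. Keeping only these two sign vectors, we have for every $g$
$$2^q\,\mathbb E\big(V^2-g(V\langle w,\zeta\rangle)\big)^2\ge\frac1{2a}\int_{-b}^b\Big[\Big(\frac{u^2}{a^2}-g(u)\Big)^2+\Big(\frac{u^2}{b^2}-g(u)\Big)^2\Big]du\ge\frac{r(1-r^2)^2}{10}. \tag{8}$$
If the lemma failed, there would be unit vectors $w^{(m)}\to w^*$ with $\Psi(w^{(m)})\to0$ and $w^*$ not simple. Applying (8) to $w^{(m)}$ shows that all nonzero values of $|\langle w^*,\zeta\rangle|$ coincide. So $\langle w^*,\zeta\rangle$ takes at most three values.

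A linear form with $k$ nonzero coefficients takes at least $k+1$ values on the cube. Hence $w^*$ has at most two nonzero coordinates. If it has two, with moduli $a'\ge b'$, both $a'+b'$ and $a'-b'$ occur, which forces $a'=b'$. Thus $w^*$ is simple, a contradiction. ∎

**Proof of Lemma 3.4.** We encode the edge constraints by a linear subspace, following Guruswami et al. (2016) and Briët et al. (2017).

*Construction.* Consider vectors $w=(w_\varphi)$ with one block $w_\varphi\in\mathbb R^{\Sigma_v}$ for each flag $\varphi=(E,v)$. Let $\pi_\varphi w_\varphi$ be the vector obtained by summing $w_\varphi$ over the fibres of $\pi_\varphi$. Impose the linear equations
$$w_{E,v}=w_{E',v},\qquad \pi_{E,v}w_{E,v}=\pi_{E,v'}w_{E,v'},\qquad \sum_\sigma w_\varphi(\sigma)=1, \tag{9}$$
for all edges $E,E'$ at a common vertex $v$, all edges $E=\{v,v'\}$, and all flags $\varphi$.

If (9) has no solution, the value is less than $1$. We then take $Q_I=Q_0$ and reject every $t$. Otherwise, let $z_*$ be the solution of least norm, and let $\Gamma$ be the orthogonal projection on the solutions of the homogeneous system. Both are computed by linear algebra.

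Identify the coordinates of $w$ with basis vectors among $e_{k+1},\dots,e_{k+qd}$. For $t\in\mathcal F$, let $t'$ be its component on these vectors. Put
$$\nu=\lceil\sqrt d\,\rceil/\rho,\qquad At=t_1z_*+\nu\,\Gamma t',\qquad \delta=\frac{(k+qd)^{-s}}{\nu\sqrt q}\ge c\,d^{-s-1/2},$$
where $c$ depends on $k,q,\rho,s$. Every vector $At$ satisfies the first two families of equations in (9), and each of its blocks sums to $t_1$.

To sample from $Q_I$, draw a uniform flag $\varphi$, a vector $\zeta$ of uniform signs supported on its block, and $V$ uniform on $[-1,1]$. Put $X=\delta VA^{\top}\zeta$, and draw $Y$ from $f_0(\cdot\,|\delta V)$. Then
$$\langle t,X\rangle=\delta V\langle(At)_\varphi,\zeta\rangle. \tag{10}$$

The test computes $w=At$. At each vertex $v$ it lists the two labels with the largest $|w_{E,v}(\sigma)|$, or the only label if $|\Sigma_v|=1$. An edge $E=\{v,v'\}$ is *consistent* if the images of the two lists under $\pi_{E,v}$ and $\pi_{E,v'}$ meet. The test accepts if at least half of the edges are consistent.

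(a) If the test accepts, choosing a random label from each list satisfies at least $1/8$ of the edges in expectation. So the value exceeds $1/10$.

(b) Let $z$ be the indicator vector of a labelling that satisfies every edge. It solves (9), and $\|z\|=\sqrt d$. Hence $z=z_*+\Gamma z$ and $\|z_*\|\le\sqrt d$. Since $z_*$ is orthogonal to the range of $\Gamma$, we have $\|A\|\le\nu$. Therefore $\|X\|\le(k+qd)^{-s}$, and $X\in S$.

Take $\theta'=z/\nu$ and $\theta=e_1+\theta'$. Then $A\theta=z$, so (10) gives $\langle\theta,X\rangle=\pm\delta V$. Since $f_0$ is even in $u$, the law $Q_I$ belongs to $\mathcal P_0$, with index $\theta$.

(c) Let $w=At$. Allowing a different link for each flag can only lower the infimum in (1). By (10), it follows that
$$D_{Q_I}(t)\ge\frac{\delta^4}{3\cdot18^2}\cdot\frac1d\sum_\varphi\Psi(w_\varphi).$$
Take $\varepsilon$ from Lemma 3.3 with $\eta=\rho/(20\sqrt q)$. If $c_*$ is small enough, at least nine tenths of the flags have $\Psi(w_\varphi)<\varepsilon$. For each of them, let $w^*_\varphi$ be a simple vector within $\eta$ of $w_\varphi/\|w_\varphi\|$, chosen to depend only on the vertex. Its support is contained in the list of that vertex.

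Say that such a flag *cancels* if $w^*_\varphi$ has two entries of opposite signs and $\pi_\varphi$ sends their labels to the same point. At most one tenth of all flags cancel, for one of the following reasons.

- If $I$ is smooth, this follows from the definition, vertex by vertex.
- If $t\in\Theta$, each block sums to $1$ and $\|w\|^2\le4\nu^2\le16d/\rho^2$. So fewer than one tenth of the blocks have norm above $13/\rho$. For the others, $\sum_\sigma w^*_\varphi(\sigma)\ge\rho/13-\sqrt q\,\eta>0$, which excludes opposite signs.

Thus at least $4/5$ of the flags have $\Psi(w_\varphi)<\varepsilon$ and do not cancel. At least $3/5$ of the edges have two such flags.

For such a flag, $\pi_\varphi w^*_\varphi$ has an entry of modulus at least $1/\sqrt2$, and it vanishes outside the image of the list. It differs from $\pi_\varphi w_\varphi/\|w_\varphi\|$ by at most $1/20$ in each entry. Every entry of maximal modulus of $\pi_\varphi w_\varphi$ therefore lies in the image of the list. By (9), the two flags of an edge have the same vector $\pi_\varphi w_\varphi$. So these edges are consistent, and the test accepts. ∎

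**Proof of Lemma 3.5.** This is the Gaussian shift argument familiar from Kuelbs and Li (1993). Write $t=g/\sqrt M$ and $\sigma_j=\min(1,j/M)^{s+1/2}$. The event $\{|g_j|\le\sigma_j\text{ for all }j\le M\}$ has probability at least $\prod_{j\le M}(\sigma_j/3)\ge e^{-CM}$.

Conditionally on this event, the $g_j$ are independent and symmetric, with $\mathbb Eg_j^2\le\sigma_j^2$ and $\mathbb Eg_j^4\le3\sigma_j^4$. By (6), for every $x\in S$,
$$\mathbb E\langle g,x\rangle^4\le3\Big(\sum_j\sigma_j^2x_j^2\Big)^2\le CM^{-4s}.$$
Fubini's theorem and Markov's inequality show that the symmetric set $\mathcal K=\{t:\mathbb E_X\langle t,X\rangle^4\le2CM^{-4s-2}\}$ has probability at least $e^{-C'M}$. Finally,
$$\mathbb P(t\in\bar\theta+\mathcal K)=e^{-M\|\bar\theta\|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal K}(t)\cosh(M\langle t,\bar\theta\rangle)\big]\ge e^{-2M}\,\mathbb P(t\in\mathcal K).\qquad∎$$

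**Proof of Proposition 4.1.** Let $\Delta_n$ be the supremum of $|(P_n-P)G(Y,\langle t,X\rangle)|$ over $t\in\Theta$ and over all $1$-Lipschitz functions $G$ bounded by $1$.

Interpolate $G$ bilinearly on a grid of mesh $\epsilon$ in $[0,1]\times[-2,2]$. This costs $C\epsilon$ and uses $C\epsilon^{-2}$ products of tent functions. By symmetrization and contraction, each product contributes at most $C/(\epsilon\sqrt n)$ in expectation. Taking $\epsilon\asymp n^{-1/8}$ gives $\mathbb E\Delta_n\le Cn^{-1/8}$.

Define $f_t$ like $\hat f_t$, with $P$ in place of $P_n$. It is a density in $y$, and $f_t\ge h^2/2$. Put $\mathcal L(t)=\mathbb E\log f_t(Y,\langle t,X\rangle)$. The numerators and denominators are at least $h^2$, and their integrands are bounded and Lipschitz with constants $Ch^{-2}$. Hence $|\log\hat f_t-\log f_t|\le Ch^{-4}\Delta_n$, and $\log f_t$ is bounded and Lipschitz with constants $Ch^{-4}$. It follows that
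$$\mathbb E\sup_\Theta|\hat{\mathcal L}-\mathcal L|\le Ch^{-4}n^{-1/8}=Ch. \tag{11}$$

Let $U=\langle\theta,X\rangle$ and $b(u)=\mathbb E\,T((u-U)/h)$. Since $f$ is bounded and Lipschitz,
$$\int_0^1|f_\theta(y,u)-f(y|u)|\,dy\le Ch+\frac{2h^2}{b(u)+h^2}.$$
Partition $[-2,2]$ into $O(1/h)$ intervals of length at most $h/2$. On each interval, $b$ is at least half the probability that $U$ falls in it. The right-hand side, evaluated at $u=U$, thus has expectation at most $Ch$.

Let $\mathrm{KL}(t)=\mathbb E\log f(Y|U)-\mathcal L(t)$. For densities with $p/p'\le A$, we have $\int p\log(p/p')\le(1+\log A)\int|p-p'|$. Hence $\mathrm{KL}(\theta)\le Ch\log n$. By (11),
$$\mathbb E\,\mathrm{KL}(\hat\theta)\le Ch\log n+\mathbb E\,\mathrm{gap}_n .$$
Finally, $(f-\min(f_t,B))^2\le4B(\sqrt f-\sqrt{f_t})^2$, and the squared Hellinger distance is at most the Kullback–Leibler divergence. So $D_P(t)\le4B\,\mathrm{KL}(t)$, which completes the proof. ∎

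## References

Aït-Saïdi, A., Ferraty, F., Kassa, R., Vieu, P. (2008). Cross-validated estimations in the single-functional index model. *Statistics* 42.

Attaoui, S., Laksaci, A., Ould Saïd, E. (2011). A note on the conditional density estimate in the single functional index model. *Statist. Probab. Lett.* 81.

Azoury, K., Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.* 43.

Balasubramanian, K., Müller, H.-G., Sriperumbudur, B. (2022). Functional linear and single-index models: a unified approach via Gaussian Stein identity. arXiv:2206.03975.

Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Briët, J., Regev, O., Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.* 13.

Chen, D., Hall, P., Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.* 39.

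Chen, R., Tian, S., Huang, D., Lin, Q., Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Cohen, A., DeVore, R., Schwab, C. (2010). Convergence rates of best N-term Galerkin approximations for a class of elliptic sPDEs. *Found. Comput. Math.* 10.

Damian, A., Pillaud-Vivien, L., Lee, J. D., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Delecroix, M., Härdle, W., Hristache, M. (2003). Efficient estimation in conditional single-index regression. *J. Multivariate Anal.* 86.

Ferraty, F., Peuch, A., Vieu, P. (2003). Modèle à indice fonctionnel simple. *C. R. Math. Acad. Sci. Paris* 336.

Fickus, M., Mixon, D., Nelson, A., Wang, Y. (2014). Phase retrieval from very few measurements. *Linear Algebra Appl.* 449.

Gammerman, A., Kalnishkan, Y., Vovk, V. (2004). On-line prediction with kernels and the complexity approximation principle. *Proc. UAI*.

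Guruswami, V., Raghavendra, P., Saket, R., Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12.

Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

Khot, S. (2002). Hardness results for coloring 3-colorable 3-uniform hypergraphs. *Proc. FOCS*.

Kuelbs, J., Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116.

Moshkovitz, D., Raz, R. (2010). Two-query PCP with subconstant error. *J. ACM* 57.

Pitt, L., Valiant, L. (1988). Computational limitations on learning from examples. *J. ACM* 35.

Rizzi, L., Wortsman Zurich, A., Loureiro, B. (2026). Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.

Shalev-Shwartz, S., Shamir, O., Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40.

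Song, M. J., Zadik, I., Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Proc. NeurIPS*.

Vovk, V. (2001). Competitive on-line statistics. *Internat. Statist. Rev.* 69.
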